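# Bandit Problems Beyond Cumulative Objectives: Optimal Logarithmic Regret Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which a policy is scored by a function of the empirical distribution of its $T$ rewards, and is compared with the best adaptive policy that knows the $K$ arms. Cassel, Mannor and Zeevi proved $\mathcal O(\log T/T)$ regret for smooth criteria with a linear gap, with an additive term of order $K^2\log(KT)/T$. Without smoothness their bound is $\mathcal O(\sqrt{\log T/T})$.

We show that for quasiconvex criteria the fast rate needs neither smoothness nor a linear gap, only a weak Lipschitz condition. This covers conditional value-at-risk with arbitrary bounded rewards, and proves the fast rates conjectured for value-at-risk and shortfall risk. Under the original hypotheses, we reduce the additive term to one that is free of both $K$ and $\log T$ at leading order. Finally, for Wasserstein-Lipschitz quasiconvex criteria, we determine the optimal regret of every instance with a unique best arm up to $o(\log T/T)$.

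## 1 Introduction

Suppose a decision maker draws $T$ rewards, one at a time, from $K$ unknown distributions. At the end she receives $U(\hat F)$, where $\hat F$ is the empirical distribution of everything she drew. Taking $U$ to be the mean gives the classical bandit problem. Other choices give the mean-variance, the value-at-risk (VaR), or the conditional value-at-risk (CVaR) of the reward stream. Such objectives do not add up over rounds, so even an oracle that knows the distributions may want to switch arms in response to its own luck. Regret is measured against this oracle.

Cassel, Mannor and Zeevi (2018), henceforth CMZ, developed a general theory for these problems. Their main result (their Theorem 4) concerns an optimistic policy, $U$-UCB. If $U$ is *stable*, *smooth* and has a *linear gap*, then for large $T$

$$
R_{U\text{-UCB}}(T)\le \frac{L\rho}{T}\sum_{i\ge2}\Delta_i\,n_i(T)+\frac{12\beta K^2\log KT}{\upsilon T}. \tag{1}
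$$

Here $n_i(T)=\mathcal O(\log T)$ bounds the expected number of pulls of suboptimal arm $i$, $\Delta_i$ is its gap, and $L,\rho,\beta,\upsilon$ are regularity constants.

**Main research questions.** The proof of (1) compares each empirical distribution with a population counterpart. Without smoothness the resulting error can be of order $T^{-1/2}$, even when there is one arm. Is that a feature of the regret, or of the comparison? Is the factor $K^2$ needed? And what is the smallest regret a learner can attain?

**Main contributions of this paper.**

1. For quasiconvex criteria satisfying a weak Lipschitz condition, the oracle gains only $\mathcal O(1/T)$ over always playing the best arm (Theorem 1). Hence $U$-UCB has regret $\mathcal O(\log T/T)$, with an explicit bound that holds for every $T$ and is linear in $K$ (Theorem 2). This proves the fast rates that CMZ conjectured for VaR and shortfall risk.
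2. Under the hypotheses of (1), its last term can be replaced by $5\beta/(\upsilon T)$ for large $T$ (Theorem 3). CMZ conjectured that $K^2\log K$ could be lowered to $K$ or $K\log K$.
3. For Wasserstein-Lipschitz quasiconvex criteria we prove upper and lower bounds that match up to $o(\log T/T)$ (Theorem 4). For CVaR the constant is explicit on every instance with a unique best arm.

**Previous works on bandits that concern risk criteria.** Sani, Lazaric and Munos (2012) introduced the mean-variance of the reward stream as a bandit objective. For that criterion, Vakili and Zhao (2016) showed that the best single arm is within $\mathcal O(1/T)$ of the oracle, and proved logarithmic upper and lower bounds. We borrow their use of the single arm policy as a finite horizon benchmark. Their proof relies on an exact quadratic expansion, which we replace by a geometric argument. Xu, Haskell and Ye (2018) compare the empirical CVaR, mean-deviation and shortfall risk with the population value of the best arm, and obtain $\mathcal O(\sqrt{\log T/T})$.

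Another line of work minimizes the additive quantity $\sum_i\Delta_i\mathbf E\tau_i$, where $\tau_i$ counts pulls. Baudry et al. (2021), Chang and Tan (2022) and Chang (2026) give asymptotically optimal policies for it, building on Lai and Robbins (1985) and Burnetas and Katehakis (1996). The optimal pull counts in Theorem 4 are those of this literature. What is new is their cost against the finite horizon oracle.

Tatlı et al. (2025) and Carrasco and Cholaquidis (2026) treat criteria whose optimum is a mixture of arms, and evaluate policies through population mixtures.

**Organization.** Section 2 gives an example and Section 3 the model. Section 4 states the results with proof sketches, and Section 5 applies them. Section 6 shows that neither of our two main hypotheses can be dropped, and Section 7 lists open problems. Complete proofs are in the appendices.

## 2 A Motivating Example

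Let $U$ be CVaR at level $1/2$, the average of the lower half of the rewards. Arm 1 pays $1/2$ or $1$ with equal probability. Arm 2 always pays $1/2-\Delta$, where $0<\Delta<1/2$. Arm 1 is best, with value $1/2$.

The criterion has a kink at arm 1. If a fraction $\hat p$ of that arm's $T$ rewards equal $1/2$, their empirical CVaR is $1/2+(1/2-\hat p)^+$. In expectation this exceeds $1/2$ by about $(8\pi T)^{-1/2}$. An analysis that bounds this excess separately for the oracle and the learner cannot beat $T^{-1/2}$.

However, both policies draw nearly all of their rewards from arm 1, and we will show that the excess cancels. What remains is the cost of exploring arm 2. When $\hat p>1/2$, one pull of arm 2 costs $2\Delta/T$. When $\hat p<1/2$, it costs about $(2\Delta+1/2)/T$ on average. The two cases are equally likely, which suggests a price of $2\Delta+1/4$ per pull. Section 5 confirms this. A calculation with population mixtures gives only $2\Delta$.

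## 3 Problem Formulation

**Model and admissible policies.** Arm $i\in\{1,\dots,K\}$ has i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with distribution $F_i$, independent across arms. Its $n$th pull returns $X_{i,n}$. A policy $\pi$ chooses arms using past observations and independent randomization. We write

- $\tau_i$ for the number of pulls of arm $i$ in $T$ rounds;
- $\hat F_{i,n}$ for the empirical distribution of $X_{i,1},\dots,X_{i,n}$;
- $\hat F^\pi_T=\sum_i\frac{\tau_i}{T}\hat F_{i,\tau_i}$ and $F^\pi_T=\sum_i\frac{\tau_i}{T}F_i$.

Distributions are identified with their distribution functions.

**Performance measures.** Let $\mathcal D$ be a convex set of distributions that contains the arms and all point masses in the reward range. Its affine hull $\mathcal A$ consists of signed measures of total mass one. Fix a seminorm $\|\cdot\|$ on the span of $\mathcal D$. A criterion is a map $U:\mathcal A\to\mathbb R$. (CMZ define $U$ on a whole seminormed vector space.) It is *quasiconvex* if its sublevel sets in $\mathcal A$ are convex. All quantities whose expectations we take are assumed measurable.

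**Oracle and regret.** We assume throughout that $K\ge2$ and that the best arm is unique, and we label it 1. Put $U^*=U(F_1)$, $\Delta_i=U^*-U(F_i)$ and $\Delta_{\min}=\min_{i\ge2}\Delta_i$. The oracle value, the regret and the pseudo regret are

$$
V_T=\sup_\pi\mathbf E\,U(\hat F^\pi_T),\qquad R_\pi(T)=V_T-\mathbf E\,U(\hat F^\pi_T),\qquad \bar R_\pi(T)=U^*-\mathbf E\,U(F^\pi_T).
$$

**Assumptions.** We take $U$ to be *stable*: there are $b,\upsilon>0$ and $q\ge1$ such that, for every arm $i$,

- **(S1)** $|U(G)-U(F_i)|\le b\,(\|G-F_i\|+\|G-F_i\|^q)$ for all $G\in\mathcal A$;
- **(S2)** $\mathbb P(\|\hat F_{i,n}-F_i\|\ge x)\le2e^{-\upsilon nx^2}$ for all $n\ge1$ and $x>0$.

CMZ require (S1) at every mixture of arms. We need that stronger form only in Theorem 3.

## 4 Main Results

**Theorem (Informal).** *For a quasiconvex Lipschitz criterion, playing the best arm is optimal up to $\mathcal O(1/T)$, and $U$-UCB has regret $\mathcal O(\log T/T)$. The optimal regret is the loss from contaminating a sample of the best arm with the pulls needed to rule out the others.*

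The following condition replaces smoothness.

**Definition 1 (Sample-Lipschitz criterion).** $U$ is *$(\Lambda,\xi)$-sample-Lipschitz* if for every $T$ there is a random variable $\Xi_T\ge0$ with $\mathbf E\,\Xi_T\le\xi$ such that, almost surely,

$$
|U(G)-U(\hat F_{1,T})|\le\Lambda\|G-\hat F_{1,T}\|+\Xi_T/T\qquad\text{for all }G\in\mathcal D .
$$

A criterion that is $\Lambda$-Lipschitz on $\mathcal D$ satisfies this with $\xi=0$. The slack $\Xi_T$ lets us include VaR, which is discontinuous.

For $i\ge2$ we use the notation

$$
v_i=F_i-F_1,\qquad d_i=\|v_i\|,\qquad r_i=\min\Big\{\frac{\Delta_i}{4b},\Big(\frac{\Delta_i}{4b}\Big)^{1/q}\Big\},\qquad r=\min_{i\ge2}r_i,\qquad \lambda=\max_{i\ge2}\frac{d_i}{r_i}.
$$

By (S1), for all $G\in\mathcal A$,

$$
\|G-F_i\|\le r_i\ \Rightarrow\ U(G)\le U^*-\tfrac{\Delta_{\min}}2,\qquad\quad \|G-F_1\|\le r\ \Rightarrow\ U(G)\ge U^*-\tfrac{\Delta_{\min}}2. \tag{2}
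$$

In particular $d_i\ge r_i$ and $\lambda\ge1$.

### 4.1 Regret Decomposition

We run every policy on the same rewards as the policy that always pulls arm 1, and write

$$
R_\pi(T)=\big[V_T-\mathbf E\,U(\hat F_{1,T})\big]+\mathbf E\big[U(\hat F_{1,T})-U(\hat F^\pi_T)\big]. \tag{3}
$$

A policy that makes $N=\sum_{i\ge2}\tau_i$ suboptimal pulls gives up the *last* $N$ of the first $T$ rewards of arm 1. Define the forward and backward sums

$$
S_{i,n}=\sum_{s=1}^n(\delta_{X_{i,s}}-F_i),\qquad \tilde S_n=\sum_{s=T-n+1}^T(\delta_{X_{1,s}}-F_1).
$$

Then

$$
\hat F^\pi_T=\hat F_{1,T}+\frac1T\Big(\sum_{i\ge2}\tau_iv_i+W\Big),\qquad W=\sum_{i\ge2}S_{i,\tau_i}-\tilde S_N. \tag{4}
$$

The noise $W$ involves only the exchanged rewards. We control it through

$$
M_i(\epsilon)=\max_{0\le n\le T}\big(\|S_{i,n}\|-\epsilon n\big),\qquad \tilde M(\epsilon)=\max_{0\le n\le T}\big(\|\tilde S_n\|-\epsilon n\big).
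$$

**Lemma 1 (Line crossing).** *For every $\epsilon>0$, each of the nonnegative variables $M_i(\epsilon)$ and $\tilde M(\epsilon)$ has $L^2$ norm at most $6/(\upsilon\epsilon)$.*

The proof is a standard peeling argument, given in Appendix A. Set

$$
M=\sum_{i\ge2}M_i(r_i/4)+\tilde M(r/4),\qquad N_r=\sum_{i\ge2}\tau_ir_i .
$$

The variable $M$ does not depend on the policy, and

$$
\|W\|\le M+\tfrac12N_r,\qquad (\mathbf EM^2)^{1/2}\le\sum_{i\ge2}\frac{48}{\upsilon r_i}. \tag{5}
$$

### 4.2 The Finite Horizon Oracle

The next lemma is the main geometric step. It says that a move toward the suboptimal arms does not help, even when it is perturbed by noise of proportional size.

**Lemma 2 (Descent).** *Let $U$ be quasiconvex, $B\in\mathcal A$, and $p_2,\dots,p_K\ge0$ with $\bar p=\sum_i p_i\in(0,1]$. Let $w$ be an element of the span of $\mathcal D$ with total mass zero. If $\|w\|+\bar p\,\|B-F_1\|\le\sum_ip_ir_i$, then*

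$$
U\Big(B+\sum_ip_iv_i+w\Big)\le\max\Big\{U(B),\ U^*-\frac{\Delta_{\min}}2\Big\}.
$$

**Proof.** Let

$$
G_i=F_i+\frac{r_i}{\sum_jp_jr_j}\big(w+\bar p\,(B-F_1)\big).
$$

Then $G_i\in\mathcal A$ and $\|G_i-F_i\|\le r_i$, so $U(G_i)\le U^*-\Delta_{\min}/2$ by (2). Moreover $B+\sum_ip_iv_i+w=(1-\bar p)B+\sum_ip_iG_i$, which is a convex combination. ∎

**Theorem 1 (The oracle is simple up to $1/T$).** *Let $U$ be stable, quasiconvex and $(\Lambda,\xi)$-sample-Lipschitz. For every $T\ge1$ and every policy, almost surely,*

$$
U(\hat F^\pi_T)-U(\hat F_{1,T})\le\frac{13\lambda\Lambda M+\Xi_T}{T}.
$$

*Consequently,*

$$
0\le V_T-\mathbf E\,U(\hat F_{1,T})\le\frac{C_0}T,\qquad C_0=\xi+624\,\lambda\Lambda\sum_{i\ge2}\frac1{\upsilon r_i}.
$$

**Proof sketch** (details in Appendix A). If $N_r\le8M$, the two empirical distributions are within $\mathcal O(M/T)$ of each other. If $N_r>8M$, the drift in (4) dominates the noise, and Lemma 2 applies with $B=\hat F_{1,T}$.

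The bound is pathwise, so it holds even for an oracle that sees all rewards in advance.

### 4.3 Regret Bound

Let $\phi(y)=\upsilon\min\{(y/2b)^2,(y/2b)^{2/q}\}$ and fix $\gamma>2$. After pulling each arm once, $U$-UCB pulls at time $t$ an arm that maximizes $U(\hat F_{i,n})+\phi^{-1}(\gamma\log t/n)$, where $n$ is that arm's current number of pulls. In the proof of their Theorem 2, which uses stability only at the arms, CMZ show that

$$
\mathbf E\tau_i\le n_i(T):=\frac{\gamma\log T}{\phi(\Delta_i/2)}+\frac{\gamma+6}{\gamma-2}\qquad(i\ge2). \tag{6}
$$

**Theorem 2 ($U$-UCB regret without smoothness).** *Let $U$ be stable, quasiconvex and $(\Lambda,\xi)$-sample-Lipschitz. For every $T\ge1$,*

$$
R_{U\text{-UCB}}(T)\le\frac\Lambda T\sum_{i\ge2}\Big(d_i\,n_i(T)+10\sqrt{n_i(T)/\upsilon}\Big)+\frac{C_0+\xi}{T}.
$$

*The same bound holds for any policy, with $\mathbf E\tau_i$ in place of $n_i(T)$.*

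**Proof.** By Lemma 1,

$$
\mathbf E\|S_{i,\tau_i}\|\le\inf_{\epsilon>0}\Big\{\frac6{\upsilon\epsilon}+\epsilon\,\mathbf E\tau_i\Big\}\le5\sqrt{\mathbf E\tau_i/\upsilon},
$$

and likewise $\mathbf E\|\tilde S_N\|\le5\sqrt{\mathbf EN/\upsilon}$. Hence

$$
\mathbf E\|W\|\le10\sum_{i\ge2}\sqrt{\mathbf E\tau_i/\upsilon}. \tag{7}
$$

By (4) and Definition 1, the second term of (3) is at most $\big[\Lambda\big(\sum_{i\ge2} d_i\mathbf E\tau_i+\mathbf E\|W\|\big)+\xi\big]/T$. Theorem 1 bounds the first term. ∎

In (1), $\rho=\max_id_i/\Delta_i$ and $L$ is a Lipschitz constant of $U$ over mixtures of arms. So the leading term of Theorem 2 is at most that of (1), with $\Lambda$ in place of $L$.

### 4.4 Dependence on the Number of Arms

We now adopt the hypotheses of (1), which do not include quasiconvexity. They are (S2) together with the following three conditions at every mixture $F$ of the arms:

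- (S1) holds at $F$.
- *Smoothness:* there is a bounded linear functional $\partial U(F)$ such that $|U(G)-U(F)-\partial U(F)(G-F)|\le\frac\beta2\|G-F\|^2$ for all $G\in\mathcal A$.
- *Linear gap:* $U(F)\le U^*-\|F-F_1\|/\eta$.

**Theorem 3 (Horizon term free of $K$).** *Under these hypotheses, for every $T\ge2$,*

$$
\big|R_{U\text{-UCB}}(T)-\bar R_{U\text{-UCB}}(T)\big|\le\frac{4\beta}{\upsilon T}+C\,\frac{K^2\log^2T}{T^2},
$$

*where $C$ depends only on $b,q,\upsilon,\beta,\eta,\gamma,\Delta_{\min}$ and $\max_id_i$. If $\beta=0$, the left side vanishes.*

The first term of (1) is the bound of CMZ on the pseudo regret. Therefore (1) holds with its last term replaced by $5\beta/(\upsilon T)$ once $T/\log^2T\ge C\upsilon K^2/\beta$. The original bound also requires $T$ to be at least of order $K^2\log KT$.

**Proof sketch** (details in Appendix B). Expand $U$ around $F_1$ and use (4). The only fluctuation of order $T^{-1/2}$ comes from arm 1. The other arms contribute $M/T$, and this enters squared.

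### 4.5 The Optimal Regret

In this subsection $\mathcal D$ is the set of all distributions on $[0,1]$, and $\|G\|=\int_0^1|G(x)|\,dx$ is the Wasserstein norm. We assume that $U$ is quasiconvex and $\Lambda$-Lipschitz on $\mathcal A$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990), every instance is then stable with $b=\Lambda/2$, $q=1$ and $\upsilon=2$.

A policy, which may depend on $T$, is *consistent* if $R_\pi(T)=o(T^{a-1})$ for every $a>0$ on every instance with a unique best arm. For $i\ge2$ let

$$
\mathcal K_i=\inf\{\mathrm{KL}(F_i\|G):G\in\mathcal D,\ U(G)>U^*\},\qquad \ell_i=\frac{\log T}{\mathcal K_i}.
$$

Pinsker's inequality gives $\mathcal K_i\ge2\Delta_i^2/\Lambda^2$, and we set $\ell_i=0$ when $\mathcal K_i=\infty$. Define

$$
\mathcal L(T)=\mathbf E\Big[U(\hat F_{1,T})-U\Big(\hat F_{1,T}+\sum_{i\ge2}\frac{\ell_i}T\,(F_i-\hat F_{1,T})\Big)\Big].
$$

**Theorem 4 (Optimal regret).** *Under the assumptions of this subsection:*

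1. *Every consistent policy satisfies $R_\pi(T)\ge\mathcal L(T)-o(\log T/T)$ on every instance with a unique best arm.*
2. *There is a consistent policy, depending only on $U$, $K$ and $T$, with $R_\pi(T)=\mathcal L(T)+o(\log T/T)$ on every such instance.*

**Proof sketch** (details in Appendix C). Theorem 1 and a change of measure force about $\ell_i$ pulls of arm $i$. By Lemma 2, further pulls cannot recover the resulting loss. For the upper bound we build a policy with $\mathbf E|\tau_i-\ell_i|=o(\log T)$ and apply (4).

For convex $U$ the quantity $\mathcal L(T)$ has a Gaussian limit. Extend $U$ by continuity to $L^1[0,1]$, and let $U'(h)$ be its one-sided directional derivative at $F_1$. Let $Z=\mathbb B\circ F_1$, where $\mathbb B$ is a Brownian bridge, and define

$$
\Psi(s)=\mathbf E\,U'\Big(Z+\sum_{i\ge2}s_iv_i\Big),\qquad s\in\mathbb R^{K-1}.
$$

**Proposition 1 (Price of a pull).** *Suppose $U$ is convex and $\Psi$ is differentiable at $0$. With $\kappa_i=-\partial_i\Psi(0)$,*

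$$
\lim_{T\to\infty}\frac{T\,\mathcal L(T)}{\log T}=\sum_{i\ge2}\frac{\kappa_i}{\mathcal K_i}.
$$

If $U$ is differentiable at $F_1$, then $\kappa_i=\partial U(F_1)(F_1-F_i)$. For mean-variance this is the price found by Vakili and Zhao (2016). At a kink, $\kappa_i$ averages over the subgradients selected by the sampling noise of the best arm.

## 5 Illustrative Examples

In this section rewards lie in $[0,1]$. The verifications are in Appendix D.

**Convex criteria.** If $U$ is convex and $\Lambda$-Lipschitz on $\mathcal D$, then $G\mapsto\inf_{F\in\mathcal D}\{U(F)+\Lambda\|G-F\|\}$ is a convex $\Lambda$-Lipschitz extension to $\mathcal A$. So Theorems 1, 2 and 4 apply to every convex Wasserstein-Lipschitz criterion. Examples are mean-variance, entropic risk, and nonnegative combinations of CVaRs at finitely many levels.

**Conditional value-at-risk.** For $\alpha\in(0,1)$, let

$$
U(G)=\max_{z\in[0,1]}\Big\{z-\frac1\alpha\int_0^zG(x)\,dx\Big\}.
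$$

Put $z^-=\inf\{x:F_1(x)\ge\alpha\}$ and $z^+=\inf\{x:F_1(x)>\alpha\}$.

**Corollary 1.** *For arbitrary arm distributions with a unique best arm, $U$-UCB has CVaR regret $\mathcal O(\log T/T)$. The optimal regret among consistent policies is $\big(\sum_{i\ge2}\kappa_i/\mathcal K_i+o(1)\big)\log T/T$, where*

$$
\kappa_i=\frac1{2\alpha}\int_0^{z^-}(F_i-F_1)\,dx+\frac1{2\alpha}\int_0^{z^+}(F_i-F_1)\,dx .
$$

To obtain the fast rate, CMZ need a density condition at every mixture of arms.

In the example of Section 2, the formula gives $\kappa_2=2\Delta+1/4$. The policy of Theorem 4 then has regret asymptotically $1+1/(8\Delta)$ times its pseudo regret. Thus the equivalence of the two notions in Theorem 3 does require smoothness, although the fast rate does not.

**Value-at-risk.** Let $U(F)=\inf\{x:F(x)\ge\alpha\}$ and $a_i=U(F_i)$. Suppose there are $c,\delta>0$ such that every arm satisfies

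$$
F_i(y)-F_i(x)\ge c\,(y-x)\qquad\text{for }a_i-\delta\le x\le y\le a_i+\delta. \tag{8}
$$

**Corollary 2.** *Let $\theta=c\delta$. Under (8) and the supremum norm, VaR has a stable quasiconvex extension that is $(8/\theta,\,7/\theta^2)$-sample-Lipschitz. Hence $U$-UCB has regret $\mathcal O(\log T/T)$.*

CMZ conjectured an improved rate when the arm distributions are twice differentiable and have positive density at the quantile. Those assumptions imply (8).

**Utility-based shortfall risk.** Let $u$ be increasing with $u(t_0)=\alpha$, and let

$$
U(F)=\inf\Big\{y:\int u(x-y)\,dF(x)\le\alpha\Big\}.
$$

Assume the difference quotients of $u$ on $[t_0-1,t_0+1]$ lie in $[u_0,u_1]$, where $0<u_0\le u_1<\infty$. This holds whenever $u$ is convex and strictly increasing.

**Corollary 3.** *Shortfall risk has a quasiconvex extension that is $(u_1/u_0)$-Lipschitz in the Wasserstein norm. Hence $U$-UCB has regret $\mathcal O(\log T/T)$, and Theorem 4 applies.*

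CMZ conjectured this rate for smooth convex $u$.

## 6 Limitations

Neither quasiconvexity nor Definition 1 can be dropped from Theorem 2, even if a linear gap is assumed. To see this, let arm 1 be uniform on $\{0,1\}$ and let arm 2 always pay $1/2$. Put

$$
x(G)=\int(2t-1)\,dG(t),\qquad y(G)=\int4t(1-t)\,dG(t),\qquad \|G\|=|x(G)|+|y(G)|.
$$

Every policy has $y(\hat F^\pi_T)=\tau_2/T$ and $\mathbf E\,x(\hat F^\pi_T)=0$. Both criteria below satisfy $|U(x,y)+y_0|\le|x|+|y-y_0|$ for all $y_0\in[0,1]$. They are therefore stable at every mixture and have a linear gap.

**Without the sample-Lipschitz condition.** Let $U=x-y$ for $y>0$, and $U=(x-y)^+$ for $y\le0$. The sublevel set at height $h$ is $\{x-y\le h\}$ if $h\ge0$, and $\{x-y\le h,\ y>0\}$ otherwise. So $U$ is quasiconvex.

Always pulling arm 1 earns $\mathbf Ex^+\sim(2\pi T)^{-1/2}$. Any policy earns at most

$$
\mathbf E\big[x+|x|\mathbf 1\{\tau_2=0\}\big]\le\sqrt{\mathbb P(\tau_2=0)/T}.
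$$

Hence every policy that tries arm 2 with probability tending to one has regret $\Omega(T^{-1/2})$.

**Without quasiconvexity.** Let $U=-\big|\,y-|x|\,\big|$, which is Lipschitz. An oracle can pull arm 1 until the first time $t$ with $|\sum_{s\le t}(2X_{1,s}-1)|\ge T-t$, and then switch to arm 2. The overshoot is at most one, so $V_T\ge-1/T$.

Any policy earns at most $2\,\mathbf E\tau_2/T-\mathbf E|x(\hat F_{1,T})|$. Hence every policy with $\mathbf E\tau_2=o(\sqrt T)$, including $U$-UCB, has regret $\Omega(T^{-1/2})$.

**Scope.** Lemma 2 uses signed measures, so quasiconvexity is needed on $\mathcal A$ and not only on $\mathcal D$. Section 5 constructs the required extensions. Theorem 4 is asymptotic and does not cover VaR. Its policy knows the horizon and is not designed for practical use.

## 7 Open Problems and Future Directions

Three questions remain. The first is the exact regret constant for VaR. The second is whether Theorem 1 holds when $U$ is quasiconvex only on probability distributions. The third is the case of tied best arms, where the oracle can steer the empirical distribution without paying a gap, so that Lemma 2 no longer restrains it.

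## Appendix A: Proofs of Sections 4.1 and 4.2

**Proof of Lemma 1.** The backward sums have the same joint law as the forward sums of arm 1. So it suffices to treat $S_n=S_{i,n}$.

For fixed $h$, convexity of the seminorm gives $\mathbf E\|h+S_1\|\ge\mathbf E\|h+S_m/m\|$. By (S2) the right side tends to $\|h\|$ as $m\to\infty$. Thus $\|S_n\|$ is a submartingale.

For real $m>0$ and integer $n\le m$, (S2) gives $\mathbf E\exp(\upsilon\|S_n\|^2/(2m))\le3$. Doob's inequality then yields

$$
\mathbb P\Big(\max_{n\le m}\|S_n\|\ge y\Big)\le3e^{-\upsilon y^2/(2m)}.
$$

Fix $x>0$ and put $a=e^{-\upsilon\epsilon x/2}$. If $\|S_n\|\ge x+\epsilon n$ and $(k-1)x/\epsilon\le n\le kx/\epsilon$, then $\|S_n\|\ge kx$. Summing over $k\ge1$,

$$
\mathbb P(M_i(\epsilon)\ge x)\le\min\Big\{1,\ 3\sum_{k\ge1}a^k\Big\}\le4a .
$$

So $M_i(\epsilon)$ is stochastically dominated by $\frac2{\upsilon\epsilon}(\log4+E)$, with $E$ standard exponential. Finally, $\mathbf E(\log4+E)^2<9$. ∎

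**Proof of Theorem 1.** Suppose first that $N_r\le8M$. By (4) and (5),

$$
T\|\hat F^\pi_T-\hat F_{1,T}\|\le\lambda N_r+M+\tfrac12N_r\le(8\lambda+5)M\le13\lambda M,
$$

and Definition 1 gives the claim.

Now suppose that $N_r>8M$, so that $N>0$. Let $\zeta=\|\hat F_{1,T}-F_1\|=\|\tilde S_T\|/T$. By the definition of $\tilde M(r/4)$,

$$
\zeta\le\frac MT+\frac r4. \tag{9}
$$

Hence $N\zeta\le M+N_r/4$, and

$$
\|W\|+N\zeta\le2M+\tfrac34N_r\le N_r .
$$

Lemma 2, with $B=\hat F_{1,T}$, $p_i=\tau_i/T$ and $w=W/T$, gives

$$
U(\hat F^\pi_T)\le\max\{U(\hat F_{1,T}),\ U^*-\Delta_{\min}/2\}.
$$

If $\zeta\le r$, the maximum equals $U(\hat F_{1,T})$ by (2). If $\zeta>r$, then (9) implies $\zeta\le4M/(3T)$. Definition 1 with $G=F_1$ then gives

$$
U(\hat F^\pi_T)-U(\hat F_{1,T})\le|U^*-U(\hat F_{1,T})|\le\frac{\frac43\Lambda M+\Xi_T}T .
$$

This proves the pathwise bound. Taking expectations and using (5) bounds $V_T$ from above. The lower bound holds because always pulling arm 1 is admissible. ∎

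## Appendix B: Proofs of Section 4.4

**Proof of Theorem 3.** Below, $C$ denotes constants with the stated dependence. For an arbitrary policy put

$$
g=\partial U(F_1),\qquad H=\hat F^\pi_T-F^\pi_T,\qquad A=\frac1T\sum_{i\ge2}\tau_id_i,\qquad \zeta=\|\hat F_{1,T}-F_1\| .
$$

We use four facts.

- By (S1), $\partial U(F)$ has norm at most $2b$ at every mixture $F$.
- Differentiating the linear gap along $v_i$ gives $g(v_i)\le-d_i/\eta$. Hence $g(F^\pi_T-F_1)\le-A/\eta$.
- By (S2), $\mathbf E\zeta^2\le2/(\upsilon T)$.
- We have $|\mathbf Eg(S_{i,1})|\le2b\,\mathbf E\|S_{i,n}\|/n\to0$. So $Tg(H)$ is a sum of martingale differences, and $\mathbf Eg(H)=0$.

If $\beta=0$, then $U$ is affine, and these facts give $R_\pi=\bar R_\pi$. Assume from now on that $\beta>0$.

*Step 1: expansion at the best arm.* Since $N_r\le TA$, (4) and (5) give $\|\hat F^\pi_T-F_1\|\le\zeta+\frac32A+M/T$. By smoothness,

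$$
\big|U(\hat F^\pi_T)-U^*-g(\hat F^\pi_T-F_1)\big|\le\beta\zeta^2+\tfrac92\beta A^2+2\beta M^2/T^2. \tag{10}
$$

Likewise $|U(F^\pi_T)-U^*-g(F^\pi_T-F_1)|\le\beta A^2/2$. Subtracting and taking expectations,

$$
\big|\mathbf EU(\hat F^\pi_T)-\mathbf EU(F^\pi_T)\big|\le\frac{2\beta}{\upsilon T}+5\beta\,\mathbf EA^2+\frac{CK^2}{T^2}. \tag{11}
$$

*Step 2: the oracle.* Let $Y=U(\hat F^\pi_T)-U^*-g(H)$. If $A\le2/(9\beta\eta)$, the drift $-A/\eta$ absorbs the term $\frac92\beta A^2$ in (10). So in this case

$$
Y\le\beta\zeta^2+2\beta M^2/T^2.
$$

Otherwise $\|F^\pi_T-F_1\|\ge A/(2b\eta)>1/(9b\beta\eta^2)$. The linear gap then gives $U(F^\pi_T)\le U^*-c_0$, where $c_0=1/(9b\beta\eta^3)$. Smoothness at $F^\pi_T$ yields

$$
Y\le-c_0+4b\|H\|+\tfrac\beta2\|H\|^2 .
$$

Choose $\epsilon>0$ with $8b\epsilon+2\beta\epsilon^2=c_0$, and let $M'=\sum_{i=1}^KM_i(\epsilon)$. Then $\|H\|\le\epsilon+M'/T$. If $M'\le\epsilon T$, we get $Y\le0$. If not, $\|H\|\le2M'/T$ and $Y\le(8b/\epsilon+2\beta)(M'/T)^2$.

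Combining the cases and using Lemma 1, every policy satisfies

$$
\mathbf EU(\hat F^\pi_T)-U^*=\mathbf EY\le\frac{2\beta}{\upsilon T}+\frac{CK^2}{T^2}.
$$

In the other direction, $V_T\ge\mathbf EU(\hat F_{1,T})\ge U^*-\beta/(\upsilon T)$. Therefore

$$
|V_T-U^*|\le\frac{2\beta}{\upsilon T}+\frac{CK^2}{T^2}. \tag{12}
$$

*Step 3: second moments under $U$-UCB.* Stability gives $\mathbb P(|U(\hat F_{j,s})-U(F_j)|\ge y)\le2e^{-s\phi(y)}$. Let $\varphi=\phi(\Delta_{\min}/3)$, $i\ge2$, and $n\ge\max\{1,\gamma\log T/\varphi\}$.

If $\tau_i>n$, then arm $i$ was chosen at some time $t\in(n,T]$ while it had exactly $n$ samples. Its bonus at that time was at most $\Delta_{\min}/3$. So either $U(\hat F_{i,n})\ge U(F_i)+\Delta_{\min}/3$, or for some $s\ge1$

$$
U^*-U(\hat F_{1,s})\ge\Delta_{\min}/3+\phi^{-1}(\gamma\log n/s).
$$

Since $\max\{s\varphi,\gamma\log n\}\ge(1-2/\gamma)s\varphi+2\log n$, a union bound gives

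$$
\mathbb P(\tau_i>n)\le2e^{-n\varphi}+\frac2{n^2}\sum_{s\ge1}e^{-(1-2/\gamma)s\varphi}\le\frac C{n^2}.
$$

It follows that $\mathbf E\tau_i^2=\sum_{n<T}(2n+1)\mathbb P(\tau_i>n)\le C\log^2T$. Hence $\mathbf EA^2\le CK^2\log^2T/T^2$.

Finally,

$$
R_\pi(T)-\bar R_\pi(T)=(V_T-U^*)+\mathbf E\big[U(F^\pi_T)-U(\hat F^\pi_T)\big],
$$

so (11) and (12) complete the proof. ∎

## Appendix C: Proofs of Section 4.5

In this appendix, asymptotic notation may depend on the instance. For a vector $m=(m_i)_{i\ge2}$ let

$$
B(m)=\hat F_{1,T}+\frac1T\sum_{i\ge2}m_iv_i.
$$

Since $U$ is Lipschitz and $\mathbf E\|\hat F_{1,T}-F_1\|=\mathcal O(T^{-1/2})$,

$$
\mathcal L(T)=\mathbf E\big[U(\hat F_{1,T})-U(B(\ell))\big]+o(1/T). \tag{13}
$$

The next lemma is the change of measure of Lai and Robbins (1985). Theorem 1 is what allows it to be used with our notion of regret.

**Lemma 3 (Necessary exploration).** *Every consistent policy satisfies $\mathbf E(\ell_i-\tau_i)^+=o(\log T)$ for all $i\ge2$.*

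**Proof.** We may assume $\mathcal K_i<\infty$. Fix $\epsilon\in(0,1)$ and $G\in\mathcal D$ with $c=U(G)-U^*>0$ and $k=\mathrm{KL}(F_i\|G)<\infty$. Primes refer to the instance in which $F_i$ is replaced by $G$. Its unique best arm is $i$. Let

$$
E=\{\tau_i\le(1-\epsilon)\log T/k\},\qquad Y=U(\hat F_{i,T})-U(\hat F^\pi_T).
$$

Consider the primed instance. On $E$, the mixture $F^\pi_T$ is within $\mathcal O(\log T/T)$ of a mixture of the arms other than $i$. By quasiconvexity, $U(F^\pi_T)\le U^*+o(1)$ on $E$.

For fixed $\delta>0$ we have $\|\hat F^\pi_T-F^\pi_T\|\le\delta+\sum_jM_j(\delta)/T$. By Lemma 1, Markov's inequality and (S2), both this distance and $\|\hat F_{i,T}-G\|$ are at most $2\delta$ outside an event of probability $\mathcal O(1/T)$. For small $\delta$ and large $T$, it follows that $Y\ge c/2$ on $E$ outside that event.

Theorem 1 gives $\mathbf E'Y^-=\mathcal O(1/T)$. Hence

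$$
R'_\pi(T)\ge\mathbf E'Y\ge\tfrac c2\,\mathbb P'(E)-\mathcal O(1/T),
$$

and consistency yields $\mathbb P'(E)=o(T^{\epsilon/2-1})$.

With $L_n=\sum_{s\le n}\log\frac{dF_i}{dG}(X_{i,s})$, a change of measure gives

$$
\mathbb P(E)\le T^{1-\epsilon/2}\,\mathbb P'(E)+\mathbb P\Big(\max_{n\le(1-\epsilon)\log T/k}L_n>(1-\tfrac\epsilon2)\log T\Big).
$$

The last probability tends to zero because $L_n/n\to k$ almost surely. So $\mathbb P(E)\to0$. Letting $k$ approach $\mathcal K_i$ and $\epsilon\downarrow0$ proves the lemma. ∎

**Proof of Theorem 4, part 1.** Put

$$
m_i=\min\{\tau_i,\ell_i\},\qquad p_i=\frac{\tau_i-m_i}T,\qquad h=\frac12\sum_{i\ge2}(\tau_i-m_i)\,r_i .
$$

By (4), $\hat F^\pi_T=B(m)+\sum_ip_iv_i+W/T$. Split $W=W'+W''$ into scalar multiples of $W$ such that $\|W'\|\le h$ and $\|W''\|=(\|W\|-h)^+$. Take $W'=0$ when $h=0$.

For any fixed $\epsilon\le r/4$,

$$
\|W\|\le\sum_{i\ge2}M_i(\epsilon)+\tilde M(\epsilon)+2\epsilon N,\qquad 2\epsilon N\le h+2\epsilon\sum_i\ell_i .
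$$

So $\mathbf E\|W''\|\le6K/(\upsilon\epsilon)+2\epsilon\sum_i\ell_i$. Since $\epsilon$ is arbitrary, $\mathbf E\|W''\|=o(\log T)$.

On the event $\|B(m)-F_1\|\le r/2$, Lemma 2 and (2) give

$$
U\Big(B(m)+\sum_ip_iv_i+\frac{W'}T\Big)\le U(B(m)).
$$

(This is trivial when all $p_i$ vanish.) The complement of this event has exponentially small probability, and $U(\hat F^\pi_T)-U(B(m))\le2\Lambda$ always. Using $d_i\le1$, we obtain

$$
\mathbf EU(\hat F^\pi_T)\le\mathbf EU(B(\ell))+\frac\Lambda T\Big(\mathbf E\|W''\|+\sum_{i\ge2}\mathbf E(\ell_i-\tau_i)^+\Big)+o(1/T).
$$

Now apply Lemma 3, (13), and $V_T\ge\mathbf EU(\hat F_{1,T})$. ∎

**Proof of Theorem 4, part 2.** We use Kullback–Leibler confidence sets on a slowly refined grid. Let

$$
n_0=\lceil\sqrt{\log T}\rceil,\qquad \bar n=\lceil\log^2T\rceil,\qquad J=\lceil(\log T)^{1/8}\rceil,\qquad f=\log T+(J+1)\log(\bar n+1).
$$

Note that $f=(1+o(1))\log T$. Partition $[0,1]$ into $J$ equal intervals, and write $[G]$ for the vector of masses that $G$ assigns to them. The policy is as follows, stopped after $T$ pulls.

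1. Pull every arm $n_0$ times, and let $\hat\imath$ maximize $U(\hat F_{i,n_0})$. Pull $\hat\imath$ until it has $\bar n$ samples. Set $\hat U=U(\hat F_{\hat\imath,\bar n})+J^{-1/2}$.
2. Sample each other arm $i$ until it has $\bar n$ samples, but dismiss it at the first $n\ge n_0$ for which
$$
\sup\big\{U(G):G\in\mathcal D,\ n\,\mathrm{KL}([\hat F_{i,n}]\,\|\,[G])\le f\big\}\le\hat U .
$$
3. Among the arms not dismissed, including $\hat\imath$, commit to one that maximizes $U(\hat F_{i,\bar n})$.

Below, $T$ is sufficiently large.

*The best arm is selected.* Let $\mathcal G$ be the event that

- $\|\hat F_{j,\bar n}-F_j\|\le(\log T)^{-1/2}$ for all $j$, and
- $n\,\mathrm{KL}([\hat F_{1,n}]\|[F_1])\le f$ for all $n\le\bar n$.

The method of types (Cover and Thomas, 2006, Theorem 11.2.1) bounds the failure probability of the second condition by $(n+1)^Je^{-f}$ for each $n$. Together with the DKW inequality, this gives $\mathbb P(\mathcal G^c)=\mathcal O(1/T)$.

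On $\mathcal G$, if $\hat\imath\ne1$ then $\hat U<U^*$, while the supremum in step 2 for arm 1 is at least $U^*$. So arm 1 is never dismissed, and step 3 selects it. Hence $\tau_i\le\bar n$ on $\mathcal G$ for all $i\ge2$.

*Suboptimal arms are dismissed on time.* Fix $i\ge2$ and $0<k<\mathcal K_i$. Let $n=\lceil f/k\rceil\in[n_0,\bar n]$, $p=[F_i]$ and $\hat p=[\hat F_{i,n}]$. Let $\mathcal G'$ be the event that $\hat\imath=1$ and $\max_j|\hat p_j-p_j|\le J^{-2}$. By the DKW and Hoeffding inequalities, $\mathbb P(\mathcal G'^c)\le e^{-c\sqrt{\log T}}$ for some $c>0$.

On $\mathcal G\cap\mathcal G'$, take any $G$ with $\mathrm{KL}(\hat p\|[G])\le k$, and set $g'_j=(1-1/J)[G]_j+J^{-2}$. We use three estimates:

- $|\log g'_j|\le2\log J$;
- $\|p-\hat p\|_1\le1/J$;
- the entropies of $p$ and $\hat p$ differ by at most $2\log J/J$, because $|x\log x-y\log y|\le\delta\log(1/\delta)$ for $x,y\in[0,1]$ with $|x-y|\le\delta\le1/e$.

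They give

$$
\mathrm{KL}(p\|g')\le\mathrm{KL}(\hat p\|g')+\frac{4\log J}J\le k-\log\Big(1-\frac1J\Big)+\frac{4\log J}J<\mathcal K_i .
$$

Let $G'$ have interval masses $g'$, with the conditional law of $F_i$ inside each interval that $F_i$ charges. Then $\mathrm{KL}(F_i\|G')=\mathrm{KL}(p\|g')<\mathcal K_i$, so $U(G')\le U^*$. Also $\|G-G'\|\le2/J$. Therefore

$$
U(G)\le U^*+2\Lambda/J\le U^*-\Lambda(\log T)^{-1/2}+J^{-1/2}\le\hat U ,
$$

and arm $i$ is dismissed by its $n$th sample. Thus $\mathbf E\tau_i\le n+\bar n\,e^{-c\sqrt{\log T}}+\mathcal O(1)$. Letting $k\uparrow\mathcal K_i$ gives $\mathbf E\tau_i\le\ell_i+o(\log T)$.

*Regret.* By Theorem 2 the policy is consistent. Lemma 3 then gives $\mathbf E|\tau_i-\ell_i|=o(\log T)$. By (4) and (7), $\mathbf E\|\hat F^\pi_T-B(\ell)\|=o(\log T/T)$. The claim follows from (3), Theorem 1 and (13). ∎

**Proof of Proposition 1.** The functions $U_T(h)=\sqrt T\,\big(U(F_1+h/\sqrt T)-U^*\big)$ are convex and $\Lambda$-Lipschitz, vanish at $0$, and converge pointwise to $U'$. By Donsker's theorem, $Z_T=\sqrt T(\hat F_{1,T}-F_1)$ converges in law to $Z$ in $L^1[0,1]$. By (S2), $\mathbf E\|Z_T\|^2$ is bounded. The Skorokhod representation and uniform integrability give

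$$
\Psi_T(s):=\mathbf E\,U_T\Big(Z_T+\sum_is_iv_i\Big)\longrightarrow\Psi(s)\qquad\text{for every }s.
$$

Let $a=(1/\mathcal K_i)_{i\ge2}$ and $D_T(t)=(\Psi_T(ta)-\Psi_T(0))/t$. By (13),

$$
\frac{T\mathcal L(T)}{\log T}=-D_T\Big(\frac{\log T}{\sqrt T}\Big)+o(1).
$$

By convexity, for fixed $\delta>0$ and large $T$ we have $D_T(-\delta)\le D_T(\log T/\sqrt T)\le D_T(\delta)$. Let $T\to\infty$ and then $\delta\downarrow0$. Both bounds tend to $\nabla\Psi(0)\cdot a$. ∎

## Appendix D: Details of Section 5

**Proof of Corollary 1.** CVaR is a maximum of affine maps, each $1/\alpha$-Lipschitz on $L^1[0,1]$. So Theorems 2 and 4 apply. At $F_1$ the maximizers form the interval $[z^-,z^+]$, and Danskin's theorem gives

$$
U'(h)=\max_{z\in[z^-,z^+]}\Big\{-\frac1\alpha\int_0^zh(x)\,dx\Big\}.
$$

If $z^-=z^+$, this is linear and the formula for $\kappa_i$ follows.

Otherwise $F_1=\alpha$ on $[z^-,z^+)$, so $Z$ equals the constant $\mathbb B(\alpha)$ there. This constant is symmetric and almost surely nonzero. Take $h=Z+\sum_is_iv_i$ with $\sum_i|s_i|<|\mathbb B(\alpha)|$. The maximizer is $z^-$ if $\mathbb B(\alpha)>0$, and $z^+$ otherwise. So $U'(h)$ is almost surely affine in $s$ near $0$, and it is Lipschitz in $s$ with a deterministic constant. By dominated convergence, $\Psi$ is differentiable at $0$, and its gradient is the average of the two slopes. Proposition 1 completes the proof. ∎

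**Proof of Corollary 2.** Condition (8) forces $\delta\le1/2$ and $\theta\le\min\{\alpha,1-\alpha\}$.

*Quasiconvexity.* Extend VaR to $\mathcal A$ by

$$
U(G)=\inf\{x\in[0,1]:G\ge\alpha\text{ on }[x,1]\}.
$$

By right continuity, $\{U\le x\}=\{G:G\ge\alpha\text{ on }[x,1]\}$ for $x\in[0,1]$. This set is convex.

*Stability.* Let $\epsilon=\|G-F_i\|_\infty$. If $\epsilon<\theta$, then (8) gives $G\ge\alpha$ on $[a_i+\epsilon/c,1]$, and $G(a_i-t)<\alpha$ for $\epsilon/c<t\le\delta$. So $|U(G)-a_i|\le\epsilon/c\le\epsilon/\theta$. If $\epsilon\ge\theta$, the bound $|U(G)-a_i|\le\epsilon/\theta$ is trivial. Thus (S1) holds with $q=1$ and $b=1/(2\theta)$. The DKW inequality gives (S2) with $\upsilon=2$.

*The sample-Lipschitz condition.* Let $Q$ be the quantile function of $F_1$, with the conventions $Q(0)=0$ and $Q(1)=1$. Write $X_{1,s}=Q(Y_s)$ with $Y_s$ i.i.d. uniform. Let $Y_{(l)}$ be the order statistics of $Y_1,\dots,Y_T$, with $Y_{(l)}=0$ for $l\le0$ and $Y_{(l)}=1$ for $l>T$.

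With $k=\lceil\alpha T\rceil$ we have $U(\hat F_{1,T})=Q(Y_{(k)})$. For $G\in\mathcal D$ and $j=\lceil T\|G-\hat F_{1,T}\|_\infty\rceil$,

$$
Q(Y_{(k-j)})\le U(G)\le Q(Y_{(k+j)}). \tag{14}
$$

By (8), $Q$ is $1/c$-Lipschitz on $(\alpha-\theta,\alpha+\theta)$. It also takes values in $[0,1]$. So on the event $E=\{|Y_{(k)}-\alpha|\le\theta/2\}$,

$$
|Q(y)-Q(Y_{(k)})|\le\frac2\theta\,|y-Y_{(k)}|\qquad\text{for all }y\in[0,1]. \tag{15}
$$

The DKW inequality gives $T\,\mathbb P(E^c)\le2Te^{-T\theta^2/2}\le2/\theta^2$.

Next let

$$
\Theta=\max_{0\le l\le T+1}\big(T|Y_{(l)}-Y_{(k)}|-4|l-k|\big).
$$

For $m=|l-k|\ge1$, the spacing $|Y_{(l)}-Y_{(k)}|$ has the law of $Y_{(m)}$. For $y\le T$,

$$
\mathbb P(TY_{(m)}>y)=\mathbb P\big(\mathrm{Bin}(T,y/T)\le m-1\big)\le2^{m-1}e^{-y/2},
$$

and the final bound is trivial for $y>T$. Taking $y=4m+x$ and summing over $l$,

$$
\mathbb P(\Theta>x)\le e^{-x/2}\sum_{m\ge1}(2/e^2)^m\le\tfrac12e^{-x/2}.
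$$

Hence $\mathbf E\Theta\le1$. By (14) and (15), Definition 1 holds with

$$
\Lambda=\frac8\theta,\qquad \Xi_T=\frac2\theta(4+\Theta)+T\,\mathbf 1_{E^c}.
$$

Finally, $\mathbf E\,\Xi_T\le10/\theta+2/\theta^2\le7/\theta^2$. ∎

**Proof of Corollary 3.** For $F\in\mathcal D$ we have $U(F)\in[-t_0,1-t_0]$. So only the values of $u$ on $[t_0-1,t_0+1]$ matter, and we may continue $u$ with slope $u_0$ outside this window.

Put $h_y(G)=\int u(x-y)\,dG(x)$. This map is linear in $G$, and integration by parts shows that it is $u_1$-Lipschitz on $\mathcal A$. Define

$$
\tilde U(G)=\sup_{y\in\mathbb R}\Big\{y+\frac1{u_0}\min\{0,\ h_y(G)-\alpha\}\Big\}.
$$

Each term is a nondecreasing function of a linear functional, and is $(u_1/u_0)$-Lipschitz. So $\tilde U$ is quasiconvex, and it is $(u_1/u_0)$-Lipschitz provided it is finite at one point.

For $F\in\mathcal D$, the map $y\mapsto h_y(F)$ decreases at rate at least $u_0$ and equals $\alpha$ at $U(F)$. The term indexed by $y$ therefore equals $y$ when $y\le U(F)$, and is at most $U(F)$ otherwise. Hence $\tilde U=U$ on $\mathcal D$. ∎
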